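# One Likelihood Ratio for Both Facets of SDE: A Short Proof of Generalization Bounds via Training Trajectories and via Terminal States

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic differential equations (SDEs) are a standard model of SGD, and Wang and Mao [2024] use this model to bound the generalization error by the gradient noise along the training trajectory. We give a short, self-contained proof of their basic trajectory bound, with the same hypotheses and constant. It uses the Gaussian density and one application of Jensen's inequality. The same argument yields their population-covariance bound and their terminal-state bound, each after a correction. These two statements are false as printed: the first omits a term, and the second a factor of $\sqrt2$. We prove that neither correction can be dropped.

## 1 Introduction

Networks trained with SGD often generalize although they have enough capacity to memorize their data. This has led to bounds that depend on the training algorithm. A prominent family controls the generalization error by the mutual information (MI) between the sample and the learned weights [Russo and Zou, 2016; Xu and Raginsky, 2017], and is well suited to algorithms with noisy updates [Pensia et al., 2018].

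Wang and Mao [2024], hereafter WM, apply this approach to the discrete SDE approximation of SGD. We take their main theorem to be the trajectory bound in their Theorem 3.1. We also treat its two companions, their Theorems 3.2 and 4.1, and we keep their theorem numbers.

Their proof has five stages. It invokes the MI bound of Xu and Raginsky, unrolls the MI by data processing and the chain rule, introduces a prior through a variational formula, evaluates a KL divergence between Gaussians, and optimizes the variance of the prior. The shortest alternative we know follows Pensia et al. [2018]. It keeps the first two stages and then uses differential entropies and the Gaussian maximum-entropy theorem.

In this work, we standardize each update so that its mean square equals that of the noise driving it. The quadratic terms in the log-likelihood ratio of the whole trajectory then cancel in expectation, and what remains is the desired bound. Our contributions are as follows.

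- We prove the trajectory bound in full (cf. Theorem 3.1) from one elementary lemma (cf. Lemma 3.1). The complete argument is in Appendices A.1–A.2 and uses no result from information theory.

- From the same lemma we obtain the population-covariance bound (cf. Theorem 3.2) and the terminal-state bound (cf. Theorem 4.1), in a few lines each.

- Wherever our statement is weaker than the printed one, we give a counterexample to the printed one (cf. Propositions 3.1 and 4.1). The proofs of the bounds do not depend on these examples.

## 2 Preliminary

**Notation.** All functions are measurable, and conditions on random variables, such as positive definiteness ($A\succ0$), are meant almost surely. Expectations are taken under the joint law of the sample and the weights.

We write $\log\det A$ where WM write $tr\{\log A\}$, since this is the meaning used in their proofs. Their notation paragraph instead defines that symbol as $\sum_k\log A_{kk}$. Under that reading their Theorem 3.1 is false (cf. Proposition 3.1(ii)).

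**Expected Generalization Error.** The sample $S=(Z_1,\dots,Z_n)$ is i.i.d. with law $\mu$. The loss $\ell(w,z)\ge0$ is differentiable almost everywhere in $w\in\mathbb R^d$. Put $L_\mu(w)=\mathbb E\,\ell(w,Z)$ and $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. For an algorithm with output $W_T$, let
$$\Delta=L_\mu(W_T)-L_S(W_T),\qquad \mathcal E=\mathbb E\Delta .$$
Like WM, we assume that $\ell(w,Z)$ is $R$-subgaussian for every $w$, where $R>0$. That is, $\mathbb E e^{\lambda(\ell(w,Z)-L_\mu(w))}\le e^{\lambda^2R^2/2}$ for all real $\lambda$. By independence of the $Z_i$,
$$\mathbb E\, e^{\lambda(L_\mu(w)-L_S(w))}\le e^{\lambda^2R^2/(2n)}\qquad\text{for every fixed }w\text{ and }\lambda. \tag{1}$$

**SGD and SDE.** Let $G_t$ and $\Sigma_t$ be the empirical mean and covariance, normalized by $1/n$, of the gradients $\nabla\ell(W_{t-1},Z_i)$. Given $S$ and $W_{t-1}$, the average gradient over a uniformly random batch of size $b$ has mean $G_t$ and covariance $C_t=\frac{n-b}{b(n-1)}\Sigma_t$. The discrete SDE with learning rate $\eta>0$ replaces this average by a Gaussian with the same two moments:
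$$W_t=W_{t-1}-\eta G_t+\eta C_t^{1/2}N_t,\qquad t=1,\dots,T. \tag{2}$$
Here $N_t\sim\mathcal N(0,\mathrm I_d)$, and $S,W_0,N_1,\dots,N_T$ are independent. We write $g_t^\mu$ and $\Sigma_t^\mu$ for the mean and covariance of $\nabla\ell(w,Z)$ under $Z\sim\mu$, evaluated at $w=W_{t-1}$.

## 3 Generalization Bounds Via Full Trajectories

All our bounds come from the following lemma. In this section we use it with $Y=S$.

**Lemma 3.1.** *Let $S$ be a function of a random element $Y$, and let $Y,W_0,N_1,\dots,N_T$ be independent. Suppose that*
$$W_t=m_t+D_t^{1/2}N_t,$$
*where $m_t$ and $D_t\succ0$ are functions of $(Y,W_{t-1})$. Let $a_t$ and $A_t\succ0$ be functions of $W_{t-1}$ alone such that $U_t=A_t^{-1/2}(W_t-a_t)$ satisfies $\mathbb E\|U_t\|^2=d$. Then*
$$\mathcal E^2\le\frac{R^2}{n}\,\Gamma,\qquad\text{where }\ \Gamma=\sum_{t=1}^T\mathbb E\log\det(A_tD_t^{-1}).$$

The lemma is proved by reweighting the trajectory so that its transitions become $\mathcal N(a_t,A_t)$. The output is then independent of the data, so (1) applies. The expected logarithm of the weight is $-\Gamma/2$, because $U_t$ and $N_t$ have the same mean square.

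Choosing $A_t$ to be a multiple of the identity gives the main theorem.

**Theorem 3.1** (Wang and Mao). *In (2), assume $C_t\succ0$, and let $\tilde g_t$ be any function of $W_{t-1}$. Then*
$$|\mathcal E|\le\sqrt{\frac{R^2}{n}\sum_{t=1}^T\mathbb E\left[d\log\frac{h_1(W_{t-1})}{d}-h_2(W_{t-1})\right]}, \tag{3}$$
*where*
$$h_1(W_{t-1})=\mathbb E\big[\|G_t-\tilde g_t\|^2+\operatorname{tr}C_t\mid W_{t-1}\big],\qquad h_2(W_{t-1})=\mathbb E[\log\det C_t\mid W_{t-1}].$$

The bound has content only when $h_1<\infty$, which we assume from now on. For the anisotropic version, define
$$M_t=\mathbb E\big[(G_t-\tilde g_t)(G_t-\tilde g_t)^{\mathsf T}+C_t\mid W_{t-1}\big],$$
a positive-definite matrix with trace $h_1(W_{t-1})$.

**Theorem 3.2.** *Under the conditions of Theorem 3.1,*
$$\mathcal E^2\le\frac{R^2}{n}\sum_{t=1}^T\mathbb E\log\det(M_tC_t^{-1}). \tag{4}$$
*Suppose further that $\tilde g_t=g_t^\mu$ and $\Sigma_t^\mu\succ0$, and put $\kappa_t=\frac bd\operatorname{tr}\big((\Sigma_t^\mu)^{-1}M_t\big)$. Then*
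$$\mathcal E^2\le\frac{R^2}{n}\sum_{t=1}^T\mathbb E\left[\log\det\frac{\Sigma_t^\mu C_t^{-1}}{b}+d\log\kappa_t\right]. \tag{5}$$

WM's Theorem 3.2 is the bound (5) without the term $d\log\kappa_t$. Their proof uses the identity $M_t=\Sigma_t^\mu/b$ for $\tilde g_t=g_t^\mu$. Its trace, $h_1=\operatorname{tr}\Sigma_t^\mu/b$, also appears as a closing clause of their Theorem 3.1. When the identity holds, $\kappa_t=1$ and (5) gives exactly their bound. Since $\log x\le x-1$, the weaker condition $\mathbb E\kappa_t\le1$ for all $t$ already suffices.

**Remark 3.1.** For $\tilde g_t=g_t^\mu$, the matrix $M_t$ is the conditional second moment of the mini-batch gradient about the population gradient. At $t=1$ the batch consists of $b$ i.i.d. points independent of $W_0$, so the identity holds.

The printed bound also holds for every $T$ if $\nabla\ell(w,z)=u(w)+F(w)\phi(z)$ with $F(w)$ invertible. In that case $\kappa_t=\frac bd\mathbb E[v^{\mathsf T}\operatorname{Cov}(\phi(Z))^{-1}v\mid W_{t-1}]$, where $v$ is the batch mean of $\phi-\mathbb E\phi(Z)$. Hence $\mathbb E\kappa_t=1$.

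In general, however, $S$ is not i.i.d. from $\mu$ once we condition on $W_{t-1}$. The next result shows that the conclusion can then fail. It also settles the point of notation raised in Section 2.

**Proposition 3.1.**

*(i) For every $n\ge2$ there is an instance of (2) with $d=b=1$, a bounded loss and $C_t,\Sigma_t^\mu>0$, such that*
$$\mathcal E>0\qquad\text{and}\qquad\sum_{t=1}^T\mathbb E\log(\Sigma_t^\mu/C_t)<0 .$$
*Thus $d\log\kappa_t$ cannot be removed from (5). By (4), the identity $h_1=\operatorname{tr}\Sigma_t^\mu/b$ also fails.*

*(ii) Inequality (3) is false if $\log\det C_t$ is replaced by $\sum_k\log(C_t)_{kk}$.*

## 4 Generalization Bounds Via Terminal State

To remove the sum over time, WM model the output by the stationary law of the SDE around a possibly random local minimum $W_S^*$ of $L_S$:
$$W_T\mid(S,W_S^*)\ \sim\ \mathcal N(W_S^*,\Lambda_{W_S^*}),\qquad\Lambda_{W_S^*}\succ0. \tag{6}$$
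This is a single Gaussian step, so Lemma 3.1 applies to it directly.

**Theorem 4.1.** *Assume (6) and $\mathbb E\|W_T\|^2<\infty$. Let $w_\mu^*=\mathbb EW_S^*$ and $\Lambda_{w_\mu^*}=\mathbb E[(W_T-w_\mu^*)(W_T-w_\mu^*)^{\mathsf T}]$. Then*
$$|\mathcal E|\le\frac{R}{\sqrt n}\sqrt{\mathbb E\log\det\big(\Lambda_{W_S^*}^{-1}\Lambda_{w_\mu^*}\big)}. \tag{7}$$

WM print $R/\sqrt{2n}$ in place of $R/\sqrt n$. The discrepancy enters in their Theorem D.1, where the factor $2R^2/n$ of the MI bound and the factor $1/2$ of the Gaussian KL formula should combine to $R^2/n$. No argument can give the smaller constant.

**Proposition 4.1.** *For every $c<1$, inequality (7) becomes false if its right side is multiplied by $c$. This is so even when $L_S$ is exactly quadratic near $W_S^*$ and (6) is the exact stationary law of (2).*

**Table 1.** The results of this work compared with those of WM.

| Bound | Choice of $A_t$ in Lemma 3.1 | Relation to WM |
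|---|---|---|
| (3) | $\eta^2(h_1/d)\,\mathrm I_d$ | Their Theorem 3.1 bound, with the same hypotheses and constant |
| (4) | $\eta^2M_t$ | Their Theorem 3.2, with $M_t$ in place of $\Sigma_t^\mu/b$ |
| (5) | $\eta^2\kappa_t\Sigma_t^\mu/b$ | Their Theorem 3.2, with the missing term |
| (7) | $\Lambda_{w_\mu^*}$, in one step | Their Theorem 4.1, with the best valid constant |

## 5 Other Related Literature

The ingredients of Lemma 3.1 are classical. Hellström and Durisi [2020], building on Catoni [2007], derive the MI bound from a change of measure followed by Jensen's inequality, and we use the same device. Cancelling a Gaussian exponent by matching second moments is the idea behind the textbook proof of the maximum-entropy theorem [Cover and Thomas, 2006]. Comparing the law of a whole trajectory with a reference law is also established practice, for example in Dupuis et al. [2024]. The shapes of the reference Gaussians in (3), (5) and (7) are those of WM.

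Our simplification lies in applying the first two devices to the same likelihood ratio. The marginal law of the weights is then never used as a reference, so there is no MI to unroll and no marginal to exchange for a prior. Matching the mean squares at the outset also removes the KL calculation and the optimization over the prior.

Dong et al. [2023] prove a log-determinant bound resembling (4) for Langevin dynamics with isotropic noise, through a stepwise decomposition of the MI. The dependence behind Proposition 3.1(i) is the central difficulty of adaptive data analysis, where Feldman and Steinke [2018] study Gaussian noise scaled to the empirical variance. We know of no earlier counterexample to the statements of WM.

## 6 Limitations and Future Works

Our results concern the Gaussian models (2) and (6), and do not bound their distance from SGD. We inherit the assumption $C_t\succ0$, which for an empirical covariance requires $n>d$. We do not treat WM's leave-one-out bound (their Theorem 4.2), which rests on a different inequality. Finally, our counterexamples use specially constructed losses. It would be useful to know how far $\kappa_t$ is from $1$ when training neural networks.

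# Supplementary Material

## A Proofs of the Bounds in Sections 3 and 4

### A.1 Proof of Lemma 3.1

Let $r_t$ be the density of $\mathcal N(a_t,A_t)$ divided by the density of $\mathcal N(m_t,D_t)$, both evaluated at $W_t$. Explicitly,
$$-2\log r_t=\log\det(A_tD_t^{-1})+\|U_t\|^2-\|N_t\|^2 .$$
Both squared norms have mean $d$. Hence $r=r_1\cdots r_T$ satisfies $\mathbb E\log r=-\Gamma/2$.

Given $(Y,W_0)$, the denominators of the $r_t$ multiply to the density of $(W_1,\dots,W_T)$. Weighting by $r$ therefore preserves the law of $(Y,W_0)$ and replaces the transitions by $\mathcal N(a_t,A_t)$, which do not involve $Y$. Under the weighted law $W_T$ is independent of $S$. By Jensen's inequality and (1),
$$\lambda\mathcal E-\frac\Gamma2=\mathbb E\log\big(re^{\lambda\Delta}\big)\le\log\mathbb E\big[re^{\lambda\Delta}\big]\le\frac{\lambda^2R^2}{2n}. \tag{8}$$
Taking $\lambda=n\mathcal E/R^2$ gives $\mathcal E^2\le R^2\Gamma/n$.

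It remains to check that these expectations exist. Since $\log r_t\le r_t$ and $\mathbb Er_t=1$, each summand of $\Gamma$ lies in $(-\infty,\infty]$. If $\Gamma=\infty$ there is nothing to prove. Otherwise $\log r$ is integrable, and so is $\Delta$, by $\pm\Delta\le re^{\pm\Delta}-\log r$ and the last inequality in (8). ∎

### A.2 Proof of Theorem 3.1

Apply Lemma 3.1 to (2), for which $D_t=\eta^2C_t$, with
$$a_t=W_{t-1}-\eta\tilde g_t,\qquad A_t=\eta^2(h_1/d)\,\mathrm I_d .$$
The noise $N_t$ is centered and independent of $(S,W_{t-1})$. So, given $W_{t-1}$, the vector $W_t-a_t=\eta(\tilde g_t-G_t+C_t^{1/2}N_t)$ has mean square $\eta^2h_1$. Thus $\mathbb E\|U_t\|^2=d$. Finally, $\log\det(A_tD_t^{-1})=d\log(h_1/d)-\log\det C_t$, whose conditional mean given $W_{t-1}$ is $d\log(h_1/d)-h_2$. ∎

### A.3 Proof of Theorem 3.2

Keep the same $a_t$. Given $W_{t-1}$, the second-moment matrix of $W_t-a_t$ is $\eta^2M_t$. Lemma 3.1 therefore applies whenever $\eta^2\operatorname{tr}(A_t^{-1}M_t)=d$. Both $A_t=\eta^2M_t$ and $A_t=\eta^2\kappa_t\Sigma_t^\mu/b$ satisfy this, and they give (4) and (5) respectively. ∎

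### A.4 Proof of Theorem 4.1

Apply Lemma 3.1 with one step, a constant $W_0$, and
$$Y=(S,W_S^*),\qquad(m_1,D_1)=(W_S^*,\Lambda_{W_S^*}),\qquad(a_1,A_1)=(w_\mu^*,\Lambda_{w_\mu^*}).$$
Here $A_1\succeq\mathbb ED_1\succ0$ and $\mathbb E\|U_1\|^2=\operatorname{tr}(A_1^{-1}A_1)=d$. ∎

## B Counterexamples for Sections 3 and 4

### B.1 Proof of Proposition 3.1(i)

In this example the first step reveals the label of one training point. The iterate then stays in a region where that point has an unusually large gradient.

**Construction.** Take $\eta=1$, $W_0=0$ and $T=K$. The integers $q>n$ and $K\ge40$ will be chosen below, in that order. Let $Z$ be uniform on $(1,2]$, with label $J(z)=\lceil q(z-1)\rceil\in\{1,\dots,q\}$, and put $J^*=\max_iJ(Z_i)$. Define
$$y_0(z)=K^{2J(z)}z,\qquad y_j(z)=z+q\,\mathbf 1\{J(z)=j\}\quad(1\le j\le q).$$
Let $j(w)$ be the number of $k\in\{1,\dots,q\}$ with $|w|>\pi K^{2k-1}$, and set
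$$\ell(w,z)=2K^{2q}+y_{j(w)}(z)\sin w .$$
This loss is bounded, nonnegative, and smooth in $w$ outside a finite set.

The empirical variance of $y_j$ is $\hat V_j=n^{-2}\sum_{i<k}(y_j(Z_i)-y_j(Z_k))^2$. For every $j\ge0$ we have $|y_j(z)-y_j(z')|\ge|z-z'|$. Hence
$$-\log\hat V_j\le H:=\log\frac{n^2}{(Z_1-Z_2)^2},$$
and $H$ is integrable. With $j=j(W_{t-1})$,
$$C_t=\hat V_j\cos^2W_{t-1},\qquad\Sigma_t^\mu=\operatorname{Var}(y_j(Z))\cos^2W_{t-1}.$$
By induction on $t$, both are positive almost surely and $W_t$ has a density. The $t$-th summand in the proposition is therefore $\mathbb E\,\xi_{j(W_{t-1})}$, where $\xi_j=\log(\operatorname{Var}(y_j(Z))/\hat V_j)$.

**The summand in each region.** We have $\operatorname{Var}y_0(Z)\le K^{4q}$. For $j\ge1$ we have $\operatorname{Var}y_j(Z)\le\mathbb E(y_j(Z)-1)^2\le q+3$. Thus
$$\xi_j\le4q\log K+H\qquad\text{for all }j\ge0. \tag{9}$$
With probability $1-1/q$, the labels of $Z_1$ and $Z_2$ differ. Then some training point has label $J^*$ and another does not, so $\hat V_{J^*}\ge(q-1)^2/n^2\ge(q-1)^2e^{-H}$. Consequently
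$$\mathbb E\,\xi_{J^*}\le\log(q+3)+\mathbb EH-2(1-1/q)\log(q-1).$$
Fix $q$ so large that the right side is at most $-2$. The variable $\xi_{J^*}$ does not depend on $K$. It is integrable, since it is bounded below and at most $\log(q+3)+H$.

**The iterate stays in region $J^*$.** Let $X=W_1/K^{2J^*}$, and let $\Omega$ be the event
$$K^{-1/2}\le|X|\le K^{1/2}\qquad\text{and}\qquad(q+2)\sum_{t=2}^K(1+|N_t|)\le\tfrac12K^{3/2}.$$
Given $S$, the variable $X$ is Gaussian with mean in $[-2,-1/n]$ and variance at most $1$. Any Gaussian density is at most $1/u$ at distance $u$ from its mean. Hence $\mathbb P(|X|<K^{-1/2})\le4nK^{-1/2}$ once $K\ge4n^2$. Markov's inequality handles the other two conditions, so $\mathbb P(\Omega^c)=O(K^{-1/2})$.

A step from a region $j\ge1$ has length at most $(q+2)(1+|N_t|)$. On $\Omega$, induction therefore gives, for $1\le t\le K$,
$$|W_t-W_1|\le\tfrac12K^{3/2}\le\tfrac12|W_1|,\qquad\pi K^{2J^*-1}<|W_t|<\pi K^{2J^*+1},$$
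where we used $\sqrt K>2\pi$. In particular $j(W_t)=J^*$.

**Conclusion.** By (9), every summand with $t\ge2$ is at most
$$\mathbb E[\xi_{J^*}\mathbf 1_\Omega]+\mathbb E[(4q\log K+H)\mathbf 1_{\Omega^c}]\le-2+o(1)\qquad(K\to\infty).$$
For large $K$ the whole sum is thus at most $4q\log K+\mathbb EH-(K-1)<0$.

To obtain $\mathcal E>0$, add $\beta\,\mathbf 1\{J(z)\ne j(w)\}$ to the loss. The gradient is unchanged outside a finite set, so the trajectory and the sum are unchanged. At $W_T$, the population mean of this indicator minus its empirical mean is at least $1/n-1/q>0$ on $\Omega$, and at least $-1$ elsewhere. Its expectation is positive for large $K$. Now take $\beta$ large. ∎

### B.2 Proof of Proposition 3.1(ii)

Take $d=2$, $n=3$, $T=b=\eta=1$ and $W_0=\tilde g_1=0$. Keep $Z$, $J$, $J^*$, $y_0$ and $j(\cdot)$ from B.1, with $q$ and $K$ free. An instance is now a pair $(Z,V)$, with $V$ independent and uniform on $[0,1]$. Put $\delta=1/(2K^{2q})$ and $x=(v,\ v+\delta y_0(z))\in[0,2]^2$. Let $f(w)$ be the second coordinate of $w$ minus the first, divided by $\delta$. Define
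$$\ell(w,(z,v))=\mathbf 1\{J(z)\ne j(f(w))\}+\frac{1+\sin(q\,w^{\mathsf T}x)}{q}.$$

The gradient at $0$ is $x$, which has a density in the plane. So $C_1\succ0$ and $h_1=\mathbb E\|x\|^2\le8$. Each coordinate of $x$ has density at most $1$, and so does the difference $\zeta$ of that coordinate between the first two training points. Since $(C_1)_{kk}\ge\zeta^2/9$, we get $-\mathbb E\log(C_1)_{kk}\le\log9+4$. The modified inequality (3) would thus give $\mathcal E\le c_0R$ for an absolute constant $c_0$.

Given the sample, $f(W_1)$ has the law of the first iterate in B.1. Hence $j(f(W_1))=J^*$ with probability tending to $1$ as $K\to\infty$. The sine term lies in $[0,2/q]$, so
$$\liminf_{K\to\infty}\mathcal E\ge\frac13-\frac3q .$$

For $p<1/2$, a Bernoulli$(p)$ variable is subgaussian with squared constant $(1-2p)/(2\log\frac{1-p}{p})$ [Kearns and Saul, 1998; Berend and Kontorovich, 2013]. For fixed $w$, our indicator is either constant or one minus a Bernoulli$(1/q)$ variable. Subgaussian constants are subadditive by Hölder's inequality, so we may take $R=(2\log(q-1))^{-1/2}+1/q$. This tends to $0$ as $q\to\infty$, which contradicts $\mathcal E\le c_0R$. ∎

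### B.3 Proof of Proposition 4.1

**Construction.** Let $Z$ be uniform on $[-\sqrt3,\sqrt3]^d$. It has covariance $\mathrm I_d$, and $v^{\mathsf T}Z$ is $\|v\|$-subgaussian because $\sinh(x)/x\le e^{x^2/6}$.

Fix $\epsilon\in(0,1)$. Take a locally finite partition of $\mathbb R^d\setminus\{0\}$ into cubes on which $w/\|w\|-w$ varies by at most $\epsilon$. On each cube let $\psi(w)$ be $w$ plus one fixed value of this function, and put $\psi(0)=0$. Then $\psi(w)$ is within $\epsilon$ of $w/\|w\|$. The loss
$$\ell(w,z)=\tfrac12\|w\|^2-z^{\mathsf T}\psi(w)+2\sqrt{3d}$$
is nonnegative, is subgaussian with $R=1+\epsilon$, and has gradient $w-z$ almost everywhere.

Let $n>d$, and let $\bar Z$ and $\hat V\succ0$ be the empirical mean and covariance of the sample. Almost surely $W_S^*=\bar Z$ is a strict local minimum of $L_S$, and $L_S$ is quadratic near it. Fix $\sigma>0$, take $b=1$, and choose $\eta\in(0,2)$ with $\eta/(2-\eta)=\sigma^2/n$. Then (2) reads
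$$W_t-\bar Z=(1-\eta)(W_{t-1}-\bar Z)+\eta\hat V^{1/2}N_t ,$$
whose stationary law is $\mathcal N(\bar Z,\sigma^2\hat V/n)$. Draw the output $W$ from this law.

**The right side of (7).** We have $\Lambda_{w_\mu^*}=\frac1n(1+\sigma^2\frac{n-1}n)\mathrm I_d$, so the expectation in (7) is
$$\Gamma_n=d\log\Big(\sigma^{-2}+\frac{n-1}{n}\Big)-\mathbb E\log\det\hat V .$$
As $n\to\infty$, $\log\det\hat V\to0$ almost surely, and it is uniformly bounded above.

For a lower bound, note that $\frac n{n-1}\hat V$ is the average of the unbiased covariances of all subsamples of size $d+1$. By concavity, its log-determinant is at least the average of theirs. These log-determinants are identically distributed, and each is integrable as the logarithm of a nonzero polynomial on a cube. Thus $\log\det\hat V$ is uniformly integrable, and $\Gamma_n\to d\log(1+\sigma^{-2})$.

**The left side of (7).** Here $\Delta=\bar Z^{\mathsf T}\psi(W)$. By the central limit theorem, $\sqrt n(\bar Z,W)$ converges in law to $(X,X')$, where $X'=X+\sigma N$ and $X,N$ are independent standard Gaussians. The identity $\mathbb E\|\sqrt n\bar Z\|^2=d$ gives uniform integrability. Since $\mathbb E[X\mid X']=X'/(1+\sigma^2)$,
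$$\liminf_{n\to\infty}\sqrt n\,\mathcal E\ \ge\ \mathbb E\frac{X^{\mathsf T}X'}{\|X'\|}-\epsilon\sqrt d\ =\ \frac{\mathbb E\|N\|}{\sqrt{1+\sigma^2}}-\epsilon\sqrt d .$$

Let $n\to\infty$ and then $\epsilon\to0$. The lower limit of $\mathcal E$ divided by the right side of (7) is at least
$$\frac{\mathbb E\|N\|/\sqrt d}{\sqrt{(1+\sigma^2)\log(1+\sigma^{-2})}},$$
which tends to $1$ as $d,\sigma\to\infty$. ∎
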